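# Dynamic Decisions with Short-term Memories: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Majumdar (2005) characterize the optimal strategies in a discounted bandit problem with a safe arm, a risky arm with two possible states and symmetric binary payoffs, and a decision maker who remembers only the last outcome. We give a short proof of their characterization. The payoff of every strategy is a number between zero and one times a function of a single variable, and one derivative then identifies all optimal strategies for every prior. The same formula gives short proofs of their results on time inconsistency and memory manipulation in this model.

## I. Introduction

Someone who remembers only his latest experience cannot count his failures, but he can still choose how strongly to react to one. Li and Majumdar (2005) determine the best reaction in a discounted two armed bandit problem. One arm is safe. The other pays $1$ or $-1$, with probabilities that are reversed between a good and a bad state.

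Their main result, Proposition 2.1, divides the priors into four regions. As the prior improves, the decision maker goes from never experimenting, to experimenting until the first failure, to randomizing, and finally to always experimenting.

A strategy in this problem consists of four probabilities. The original proof differentiates the payoff with respect to three of them and orders the signs of the derivatives. It then splits into three cases according to the response to a success, checks second order conditions, and compares the surviving candidates. In the last case, where the decision maker surely experiments at the start and after a success, the payoff becomes a function $F$ of one variable.

We observe that this same function describes *every* strategy. After a change of variables, the normalized payoff is
$$\theta\,F(K),\qquad 0\le\theta\le 1.$$
If a positive payoff is attainable, the decision maker sets $\theta=1$ and maximizes $F$. Otherwise he sets $\theta=0$. This replaces the partial derivatives, the sign ordering, the three cases and the second order conditions. The argument gives necessary and sufficient conditions for optimality, including the ties at the lowest threshold. It also shortens the proofs of their other two propositions.

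The model, the three propositions, and the function $F$ with its first order condition are due to Li and Majumdar, and theirs is the only earlier proof we know. Our contribution is the factorization over the whole strategy space and the arguments based on it. Working with discounted frequencies is standard; see Müller and Montúfar (2022), who study them for memoryless policies in general partially observed problems. The ratio of frequencies under two hypotheses, called $\rho$ below, is a familiar tool in finite memory learning from Hellman and Cover (1970) and Cover and Hellman (1970). Börgers and Morales (2004) obtain random experimentation for a small automaton playing a different bandit. The beliefs used to assess time consistency come from Piccione and Rubinstein (1997). Our proofs rely on no result from these papers.

Section 1 sets out the model. Section 2 derives the factorization and states the main result. Sections 3 and 4 apply it to time inconsistency and memory manipulation, and Section 5 mentions what is left open. The proofs are completed in the appendix.

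## 1. A Two Armed Bandit Problem with Short Term Memories

In each period $t=1,2,\ldots$ the decision maker either takes the safe arm, which pays $0$, or experiments with the risky arm, which pays $1$ or $-1$. An unknown, fixed state is $h$ with probability $\eta\in[0,1]$ and $l$ otherwise. Given the state, the risky payoffs are independent, and
$$\Pr[1\mid h]=\Pr[-1\mid l]=q\in(\tfrac12,1).$$
The payoff in period $t$ has weight $\delta^t$, where $\delta\in(0,1)$.

The memory state is $\emptyset$ in the first period. Afterwards it is $+$, $-$ or $c$, according as the previous payoff was $1$, $-1$ or $0$. A strategy $\beta=(\beta_\emptyset,\beta_+,\beta_-,\beta_c)\in[0,1]^4$ gives the probability of experimenting in each memory state. It is optimal if it maximizes the expected discounted payoff $V(\beta)$.

## 2. Optimal Learning Strategies

Let $f$ be the probability that the risky arm pays $-1$, so $f=1-q$ in state $h$ and $f=q$ in state $l$. Given $\beta$ and the state, the probability $X_t$ of experimenting in period $t$ satisfies
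$$X_1=\beta_\emptyset,\qquad X_{t+1}=X_t\big((1-f)\beta_++f\beta_-\big)+(1-X_t)\beta_c .$$
Let $x=(1-\delta)\sum_{t\ge1}\delta^{t-1}X_t\in[0,1]$ be the discounted frequency of experimentation. Summing the recursion gives
$$x\,\big[\,1-\delta(\beta_+-\beta_c)+\delta f(\beta_+-\beta_-)\,\big]=(1-\delta)\beta_\emptyset+\delta\beta_c. \tag{1}$$
The bracket is at least $1-\delta$ for every $f\in[0,1]$. The key step is to divide by its value at $f=0$. With
$$\theta=\frac{(1-\delta)\beta_\emptyset+\delta\beta_c}{1-\delta(\beta_+-\beta_c)},\qquad K=\frac{\beta_+-\beta_-}{1-\delta(\beta_+-\beta_c)},$$
equation (1) becomes
$$x=\frac{\theta}{1+\delta fK}, \tag{2}$$
where the denominator is positive. Write $x_h$ and $x_l$ for the values of $x$ in the two states. An experiment has mean payoff $2q-1$ in state $h$ and $-(2q-1)$ in state $l$. Hence $V(\beta)=\frac{\delta(2q-1)}{1-\delta}\,v(\beta)$, where
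$$v(\beta)=\eta x_h-(1-\eta)x_l=\theta F(K),\qquad F(K)=\frac{\eta}{1+\delta(1-q)K}-\frac{1-\eta}{1+\delta qK}. \tag{3}$$

To define the thresholds, put
$$\rho(K)=\frac{1+\delta qK}{1+\delta(1-q)K},\qquad \bar K=\frac1{1-\delta},\qquad R=\rho(\bar K)=\frac{1-\delta(1-q)}{1-\delta q}.$$
On the half line where $1+\delta qK>0$, the function $\rho$ is strictly increasing and below $q/(1-q)$, with $\rho(0)=1$. Define $\eta_0,\eta_*,\eta_1$ by
$$\frac{1-\eta_0}{\eta_0}=R,\qquad \frac{1-\eta_*}{\eta_*}=\frac{1-q}{q}R^2,\qquad \eta_1=q.$$
Since $1<R<q/(1-q)$, we have $\eta_0<\frac12$ and $\eta_0<\eta_*<\eta_1$. For $\eta\in[\eta_*,\eta_1]$, let $K(\eta)$ be the unique solution in $[0,\bar K]$ of
$$\eta(1-q)\rho(K)^2=(1-\eta)q. \tag{4}$$

**PROPOSITION 2.1.** *For $\eta\ne\eta_0$, a strategy $\beta$ is optimal if and only if it satisfies the applicable condition below.*

*(i) For $\eta<\eta_0$: $\beta_\emptyset=\beta_c=0$.*

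*(ii) For $\eta_0<\eta\le\eta_*$: $\beta_\emptyset=\beta_+=1$ and $\beta_-=\beta_c=0$.*

*(iii) For $\eta_*<\eta\le\eta_1$: $\beta_\emptyset=\beta_+=1$ and $(1-\beta_-)/(1-\delta(1-\beta_c))=K(\eta)$.*

*(iv) For $\eta>\eta_1$: $\beta_\emptyset=\beta_+=\beta_-=1$.*

*For $\eta=\eta_0$, it is optimal if and only if either $\beta_\emptyset=\beta_c=0$, or $\beta_+=1$ and $\beta_-=\beta_c=0$.*

Li and Majumdar include $\eta_0$ in case (i). The strategies in (i) are optimal there, but not uniquely so, an indifference they note when discussing time consistency. The last sentence of the proposition lists all the ties.

Formula (2) explains the result. The number $\theta$ is how often the strategy would experiment with an arm that never fails, and $K$ measures how much failures discourage it. Raising $\theta$ scales up experimentation in both states in the same proportion, so a profitable strategy should be scaled up as far as possible. Raising $K$ improves the ratio $x_h/x_l=\rho(K)$ but lowers both frequencies. This is the only tradeoff in the problem.

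## 3. Time Inconsistency

We use Li and Majumdar's notion of time consistency. For a memory state $m\in\{+,-,c\}$ reached with positive probability under $\beta$, and a state $\omega\in\{h,l\}$, let
$$w_m^\omega(d)=\sum_{t\ge1}d^{\,t}\Pr[\text{the outcome in period } t \text{ is } m\mid\omega].$$
Here $1-d$ is a termination probability that is taken to zero. The belief at $m$ is
$$\Pr[h\mid m]=\lim_{d\uparrow1}\frac{\eta\, w_m^h(d)}{\eta\, w_m^h(d)+(1-\eta)\,w_m^l(d)}.$$
An optimal strategy is *time consistent* if, at each such $m$, $\beta_m$ is an optimal first period probability of experimenting for the prior $\Pr[h\mid m]$. By Proposition 2.1, this requires exactly that $\beta_m=1$ when $\Pr[h\mid m]>\eta_0$ and $\beta_m=0$ when $\Pr[h\mid m]<\eta_0$.

**PROPOSITION 3.1.** *Every optimal strategy is time consistent if $\eta\le\eta_0$ or $\eta\ge\eta_1$. None is time consistent if $\eta_0<\eta<\eta_1$.*

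The inconsistency has a single source throughout the middle range. After a failure the belief remains above $\eta_0$, although the plan calls for the safe arm with positive probability.

## 4. Memory Manipulation

Now suppose that, while the memory state is $\emptyset$, an outcome $m$ is recorded only with probability $\gamma_m$. Otherwise the memory stays at $\emptyset$. In the other memory states every outcome is recorded. Let $W(\beta;\gamma)$ be the expected discounted payoff, so that $W(\beta;1)=V(\beta)$.

**PROPOSITION 4.1.** *Let $\eta_*<\eta<\eta_1$, and let $\beta$ be optimal without manipulation. If $\gamma_+=0$ and $(1-\delta)K(\eta)<\gamma_-<1$, then $W(\beta;\gamma)>\max_{\beta'}V(\beta')$.*

The interval for $\gamma_-$ is nonempty because $K(\eta)<\bar K$. The idea of taking $\gamma_+=0$ and $\gamma_-$ slightly below $1$ is Li and Majumdar's. Computing the gain exactly gives the explicit interval.

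## 5. Open Questions

The factorization works because the failure probability enters (1) through a single linear term. With a memory of several periods, the frequency of experimentation generally has higher degree in $f$, and we do not know a comparable reduction. We also have not determined the best joint choice of $\beta$ and $\gamma$ in Section 4.

## Appendix

### A.1. Proof of Proposition 2.1

PROOF. Three facts follow from the definitions of $\theta$ and $K$.

(a) The denominator of $\theta$ exceeds its numerator by $(1-\delta)(1-\beta_\emptyset)+\delta(1-\beta_+)$. So $0\le\theta\le1$, with $\theta=1$ exactly when $\beta_\emptyset=\beta_+=1$, and $\theta=0$ exactly when $\beta_\emptyset=\beta_c=0$.

(b) The numerator of $K$ is at most $1$ and its denominator is at least $1-\delta$. So $K\le\bar K$, with equality exactly when $\beta_+=1$ and $\beta_-=\beta_c=0$.

(c) Every $K\in[0,\bar K]$ is attained together with $\theta=1$, by $\beta=(1,1,1-(1-\delta)K,0)$.

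Note also that $F(K)$ has the sign of $\eta\rho(K)-(1-\eta)$.

Suppose $\eta\le\eta_0$. By (b), $\eta\rho(K)\le\eta R\le1-\eta$, so $v=\theta F(K)\le0$. Equality holds exactly when $\theta=0$, or when $\eta=\eta_0$ and $K=\bar K$. By (a) and (b), this proves (i) and the statement for $\eta_0$.

Suppose $\eta>\eta_0$, and let $M$ be the maximum of $F$ on $[0,\bar K]$. Then $M\ge F(\bar K)>0$, and the payoff $M$ is attainable by (c). An optimal strategy therefore cannot have $\theta=0$. Nor can it have $\theta>0$ and $K<0$, for then (2) gives $x_h<x_l$, and so
$$v<(2\eta-1)x_l=F(0)\,x_l\le M.$$
For $K\ge0$ we have $v=\theta F(K)\le\theta M\le M$. Thus $\beta$ is optimal if and only if $\theta=1$ and $K$ maximizes $F$ on $[0,\bar K]$. Now
$$F'(K)=\delta\,\frac{(1-\eta)q-\eta(1-q)\rho(K)^2}{(1+\delta qK)^2}.$$
The numerator is strictly decreasing in $K$. It is nonnegative at $\bar K$ exactly when $\eta\le\eta_*$, and negative at $0$ exactly when $\eta>\eta_1$. So the unique maximizer is $\bar K$ for $\eta\le\eta_*$, is $0$ for $\eta>\eta_1$, and is $K(\eta)$ in between. By (a), (b) and the definition of $K$, these are cases (ii), (iv) and (iii). *Q.E.D.*

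### A.2. Proof of Proposition 3.1

PROOF. If an optimal strategy never experiments, only $c$ is reached, and $\Pr[h\mid c]=\eta\le\eta_0$. Since $\beta_c=0$, it is time consistent.

If $\eta\ge\eta_1$, an optimal strategy always experiments (note that $K(\eta_1)=0$). The beliefs at $+$ and $-$ are then the Bayesian updates of $\eta$ on one observation. Since $\eta\ge q$, both are at least $\frac12>\eta_0$, so the strategy is time consistent.

Every remaining optimal strategy has $\eta_0\le\eta<\eta_1$, $\beta_\emptyset>0$, $\beta_+=1$ and $\beta_-<1$. Apply (1) with $d$ in place of $\delta$. The ratio of the discounted frequencies of experimentation in states $h$ and $l$ is
$$\frac{(1-d)/d+\beta_c+q(1-\beta_-)}{(1-d)/d+\beta_c+(1-q)(1-\beta_-)}.$$
This equals $\rho(K)$ at $d=\delta$ and increases strictly to a finite limit $L$ as $d\uparrow1$. The odds on $h$ at the memory state $-$ are
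$$\frac{\eta(1-q)}{(1-\eta)q}\,L.$$

If $\eta_*<\eta<\eta_1$, then by (4) these odds equal $L/\rho(K)^2>1/\rho(K)>1/R$. Hence $\Pr[h\mid-]>\eta_0$. As $\beta_-<1$, the strategy is time inconsistent.

If $\eta_0\le\eta\le\eta_*$, then $\beta_-=\beta_c=0$, so $L=q/(1-q)$ and $\Pr[h\mid-]=\eta$. For $\eta>\eta_0$ this is again inconsistent. For $\eta=\eta_0$, the odds at $+$ are the prior odds times $qL/(1-q)>1$, which agrees with $\beta_+=1$. Moreover $X_t\to0$ in both states, so $\Pr[h\mid c]=\eta_0$. The decision maker is thus indifferent at $-$ and at $c$, and the strategy is time consistent. *Q.E.D.*

### A.3. Proof of Proposition 4.1

PROOF. Here $\beta_\emptyset=\beta_+=1$ and $K=K(\eta)\in(0,\bar K)$. Let $\gamma_+=0$ and $\gamma_-=g\in(0,1]$, and fix the state. The decision maker experiments until a failure is recorded, which happens with probability $fg$ in each period. He then follows $\beta$ from the memory state $-$.

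Let $u$ be the discounted frequency of the safe arm starting from $-$, which does not depend on $g$. The overall discounted frequency $s(g)$ of the safe arm satisfies $s(g)=\delta\big(fg\,u+(1-fg)s(g)\big)$, so
$$s(g)=\frac{\delta fg\,u}{1-\delta+\delta fg}.$$
When $g=1$, play is the same as without manipulation, because $\beta_\emptyset=\beta_+=1$. Hence $s(1)=\delta fK/(1+\delta fK)$ by (2). Manipulation therefore raises the frequency of experimentation by
$$s(1)-s(g)=s(1)\,\frac{1-g}{1+\delta fg\bar K}=\frac{\delta fK(1-g)}{(1+\delta fK)(1+\delta fg\bar K)}.$$
Weight this by $\eta$ at $f=1-q$ and by $-(1-\eta)$ at $f=q$. For $g<1$, it follows that $W(\beta;\gamma)-V(\beta)$ has the sign of
$$\eta(1-q)\rho(K)\rho(g\bar K)-(1-\eta)q=\eta(1-q)\rho(K)\big(\rho(g\bar K)-\rho(K)\big),$$
where the equality is (4). This is positive when $g\bar K>K$, that is, when $g>(1-\delta)K(\eta)$. *Q.E.D.*
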